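# Recovering the Bayes direction from biased positive-unlabeled data without ellipticity

Claude

*Autonomous unpublished manuscript*

## Abstract

In positive-unlabeled (PU) learning, labels are observed for only some of the positive examples. Teisseyre, Martens, Bekker and Davis (2025) study labeling probabilities that are a function of the class posterior. For elliptical features, they show that a linear model fitted to the observed labels has coefficients proportional to those of the Bayes classifier. Their result concerns the population risk, and the proportionality factor can be zero. We show that the Bayes direction can be recovered without symmetry, from a nearly optimal number of examples. Suppose that the probability of an observed label is an unknown Lipschitz function of the Bayes score, with $k$ monotone pieces and variance bounded away from zero. For every log-concave feature distribution on $\mathbb R^d$, also unknown, a polynomial-time algorithm finds the direction to accuracy $\varepsilon$ from
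$$O\big(d^{\max(1,k/2)}\log d+d/\varepsilon^2\big)$$
examples. Already for Gaussian features, the second term is necessary for all algorithms, and the first is necessary up to logarithms for statistical query algorithms. The result extends to independent skewed features such as lognormal ones.

## 1 INTRODUCTION

A PU learner receives some confirmed positives and a pool of unlabeled examples from both classes. The confirmed positives are rarely representative. An insurer, for instance, may audit mostly borderline claims, so that the chance of a confirmed fraud first rises and then falls with the risk score.

Teisseyre et al. (2025) model this by their Function of Posterior (FOP) assumption. Their Theorem 3.2, based on Li and Duan (1989), concerns a linear *non-traditional classifier* (NTC), which treats unlabeled examples as negative. For elliptical features and a convex loss with a unique risk minimizer, its coefficients satisfy $\beta_{PU}=\gamma\beta^*$, where $\beta^*$ is normal to the Bayes hyperplane.

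This leaves three gaps. Ellipticity excludes uniform and skewed features. The factor $\gamma$ can vanish even for Gaussian features. Finally, there is no bound on the amount of data needed.

We make three contributions. First, we replace ellipticity by a moment condition that involves no symmetry. Under it, we find a direction that explains the labels from $O(d^{\max(1,k/2)}\log d)$ examples (Theorem 3.3). Second, we refine this direction at the rate $\sqrt{d/n}$ without assuming a differentiable link (Theorem 3.4). Third, we verify the conditions with dimension-free constants for all log-concave distributions, and show that the resulting sample size is nearly optimal (Section 5).

## 2 PRELIMINARIES

An example has features $X\in\mathbb R^d$ with $d\ge2$, a hidden class $Y\in\{0,1\}$ and a label indicator $S\le Y$. We observe i.i.d. copies of $(X,S)$. As in Teisseyre et al. (2025),
$$P(Y=1\mid x)=f(\alpha^*+\beta^*\cdot x),\qquad P(S=1\mid x,Y=1)=g(P(Y=1\mid x)),$$
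where $f$ is increasing. The second equation is FOP. Put $w=\beta^*/|\beta^*|$ and $T=w\cdot X$. Then
$$\eta(x):=P(S=1\mid x)=h(w\cdot x)$$
for a *link* $h:\mathbb R\to[0,1]$. The learner knows neither $f$, nor $g$, nor the distribution of $X$.

The target is the line spanned by $w$, because FOP determines no more in general. Indeed, if $h\le1/4$, then any strictly increasing $f$ with values in $(1/4,3/4)$, any offset and either orientation yield $\eta$ for a suitable $g$.

A linear NTC can miss this line entirely. Take $X\sim N(0,I)$, logistic $f$, $\alpha^*=0$ and $g(y)=1-y$. Then $h$ is even, so $\mathbb E[X\mid S]=0$. By Jensen's inequality, a unique minimizer of a convex risk has $\beta_{PU}=0$.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm. The angle between two lines is $\angle(u,w)$, and
$$D=d^{\max(1,k/2)}.$$
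Algorithms are given the numerical bounds in their assumptions. They use real arithmetic, with eigendecomposition as a polynomial-time primitive.

## 3 THE BAYES DIRECTION BEYOND ELLIPTICAL FEATURES

### 3.1 Crossing and Moment Assumptions

**Assumption 3.1 ($k$ crossings).** For every $v$, the set $\{t:h(t)>v\}$ has at most $k$ boundary points.

This holds if $h$ has *$k$ monotone pieces*, meaning that it is monotone on each of $k$ closed intervals covering $\mathbb R$. Jumps are allowed. The Invariance of Order assumption (Kato et al., 2019) gives $k=1$. For logistic $f$, all four labeling mechanisms tested by Teisseyre et al. (2025) have $k\le2$.

The *Appell tensors* $H_j$ of $X$ are the symmetric tensors defined by the formal expansion
$$\frac{e^{\theta\cdot x}}{\mathbb Ee^{\theta\cdot X}}=\sum_{j\ge0}\frac{\langle H_j(x),\theta^{\otimes j}\rangle}{j!}.\tag{1}$$
We use it only up to degree $k$, so exponential moments are not needed. For centered $X$, we have $H_1(x)=x$ and $H_2(x)=xx^\top-\operatorname{Cov}X$. Always $\mathbb EH_j(X)=0$ for $j\ge1$.

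**Assumption 3.2 (moments).** $X$ has finite moments of order $2k$. For some $K\ge1$, we have $|\mathbb EX|\le K$ and
$$\|\langle H_j(X),\Theta\rangle\|_2\le K^j|\Theta|\quad\text{for all }1\le j\le k\text{ and all tensors }\Theta\text{ of order }j.$$

Every distribution with $2k$ moments satisfies this for some $K$. For standardized features that are log-concave, or independent with bounded moments, $K$ does not grow with $d$ (Appendix C).

### 3.2 Optimal Hyperplane Recovery

**Theorem 3.3.** *Assume that:*

1. *the FOP model of Section 2 holds;*
2. *the link satisfies Assumption 3.1;*
3. *the features satisfy Assumption 3.2;*
4. *$T$ has a density bounded by $B\ge1$.*

*Let $0<\zeta<1$ and $\Lambda=2KB/\zeta$. For a constant $C=C(k)$, an algorithm using $\Lambda^CD\log d$ examples and time $e^{\Lambda^C}d^{O(k)}$ returns a vector $\hat u$ and a step function $\hat\psi$ such that, with probability at least $0.97$,*
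$$\mathbb E\big(\hat\psi(\hat u\cdot X)-\eta(X)\big)^2\le\zeta.$$

The output is a function of a single linear score. It therefore recovers $w$ to any angular accuracy at which $w$ is identifiable: take $\zeta$ below the least error attainable by directions outside that angle. Nothing like $\gamma\ne0$ is required.

We say that the model has *margin* $\mu>0$ if
$$\mathbb E\big(\psi(u\cdot X)-\eta(X)\big)^2\ge\mu\sin^2\angle(u,w)\quad\text{for all }u\ne0\text{ and all measurable }\psi.\tag{2}$$
For log-concave features, (2) follows from $\operatorname{Var}\eta(X)>0$ (Lemma C.2).

**Theorem 3.4.** *In addition to assumptions 1–4, suppose that:*

5. *$h$ is $L$-Lipschitz and has $k$ monotone pieces;*
6. *$\|e\cdot X\|_4\le K$ for all unit vectors $e$;*
7. *the model has margin $\mu$.*

*There is a constant $C=C(k,K,B,L,\mu)$ such that, for every $0<\varepsilon<1$, an algorithm using*
$$C\big(D\log d+d/\varepsilon^2\big)$$
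*examples returns $\hat u$ with $\sin\angle(\hat u,w)\le\varepsilon$, with probability at least $0.92$. For fixed $(k,K,B,L,\mu)$, its running time is polynomial in $d$ and $1/\varepsilon$.*

The proofs are in Appendices A and B. For $k\ge2$, assumption 6 follows from assumption 3 after enlarging $K$ by a constant factor.

### 3.3 Searching for the Direction

Without symmetry, label-weighted moments of $X$ need not point along $w$. We use them instead to produce a short list of corrections to a current guess $u$.

Let $\mathcal I$ partition $[-A,A)$ into intervals of length $b$. For $I\in\mathcal I$, $s\in\{0,1\}$ and $1\le j\le k$, view
$$M_{I,s,j}=\mathbb E\big[\mathbf 1\{u\cdot X\in I,\ S=s\}\,H_j(X)\big]$$
as a $d\times d^{j-1}$ matrix, and set
$$\Omega(u)=\sum_{I,s,j}M_{I,s,j}M_{I,s,j}^\top.$$
By Cauchy–Schwarz, $|M_{I,s,j}|^2\le K^{2j}P(u\cdot X\in I,S=s)$. Hence
$$\operatorname{tr}\Omega(u)\le kK^{2k}.\tag{3}$$

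The main step shows that, unless $u\cdot X$ already explains the labels, the quadratic form $\Omega(u)$ is large at the error vector $w-u$. By (3), the number of large eigenvalues is bounded independently of $d$. A small move along one of the corresponding eigenvectors thus brings $u$ closer to $w$. We try all these moves, to a depth independent of $d$, and choose among the results on fresh data.

For Theorem 3.4, we then pair examples with nearly equal scores $u\cdot X$. The differences of their labels and features give a descent direction without an estimate of $h'$.

## 4 RELATED WORK

Work on recovering an index under an unknown link falls into two groups. The first relies on symmetry. Brillinger (1982) and Li and Duan (1989) prove proportionality for Gaussian and elliptical features, and Hall and Li (1993) show that the underlying linearity condition holds approximately for most directions. Damian et al. (2024) establish the Gaussian sample complexity $d^{\max(1,k^*/2)}$, where $k^*$ is the generative exponent. Joshi et al. (2025) treat spherically symmetric features. Bruna et al. (2023) allow departures from symmetry when the link is known.

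The second group drops symmetry but restricts the link or the dimension. Kalai and Sastry (2009) and Zarifis et al. (2024) give efficient algorithms for monotone links. Kalai (2007) learns Lipschitz functions whose sublevel sets are halfspaces, and returns a predictor rather than a direction. Ichimura (1993) and Hristache et al. (2001) obtain root-$n$ rates for smooth links in fixed dimension.

The closest results are those of Damian et al. and Joshi et al. They are finer for an individual link, since $k^*\le k$. To our knowledge, ours is the first to recover the direction at the worst-case Gaussian sample size, up to a logarithm, for every log-concave distribution and every $w$.

Several tools come from earlier work:

- Li and Liu (2022) bound Appell tensors under a Poincaré inequality and estimate them from independent copies. Lemma A.2 is a variant of their construction.
- Conditioning on directions already found is used for Gaussian models by Chen and Meka (2020) and Diakonikolas et al. (2025).
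- Using one separating function per level follows the idea of Kalai (2007).
- Unbalanced tensor unfolding appears in Damian et al. (2025) and Joshi et al. (2025). Truncated matrix means appear in Minsker (2018), and differencing in Yatchew (1997).

## 5 EXAMPLES AND OPTIMALITY

We address two questions.

**Q1** For which features are all constants independent of the dimension?

**Q2** Can the sample size be reduced?

### 5.1 Results for Q1

**Corollary 5.1.** *Suppose that $\eta(X)$ has variance at least $V>0$. Suppose also that it is an $L$-Lipschitz function, with $k$ monotone pieces, of $\beta^*\cdot X$ standardized to mean zero and variance one. Assume one of the following.*

*(a) $X$ has a log-concave density.*

*(b) The coordinates of $X$ are i.i.d. with $\max(2k,4)$ moments and a bounded density that is bounded away from zero on some interval. The link is constant on no interval.*

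*Then a polynomial-time algorithm using $C(D\log d+d/\varepsilon^2)$ examples returns $\hat\beta$ such that, with probability at least $0.9$,*
$$1-\operatorname{corr}(\hat\beta\cdot X,\beta^*\cdot X)^2\le\varepsilon^2.$$
*In (a), $C$ depends only on $k,L,V$. In (b), it depends only on $k$, the coordinate law and the standardized link.*

The proof is in Appendix C. Part (a) uses the recent resolution of the Kannan–Lovász–Simonovits conjecture, which is needed nowhere else. The corollary covers independent normal, uniform and lognormal features, the three families that Teisseyre et al. (2025) compare experimentally. For unimodal links, including the example with $\beta_{PU}=0$, it needs $O(d\log d+d/\varepsilon^2)$ examples.

### 5.2 Results for Q2

The oracle $\mathrm{VSTAT}(n)$ models access to $n$ examples (Feldman et al., 2017). Given a query $\phi(X,S)\in[0,1]$ with mean $p$, it returns $p$ up to an error of $\max\{1/n,\sqrt{p(1-p)/n}\}$.

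**Proposition 5.2.** *Let $X\sim N(0,I)$, let $f$ be logistic, and let $\alpha^*=0$ and $\beta^*=w$.*

*(a) For each $k$ there is a $g$ whose link is Lipschitz with $k$ monotone pieces and has the following property. If an algorithm makes $Q$ queries to $\mathrm{VSTAT}(n)$ and achieves $\sin\angle(\hat u,w)\le1/2$ with probability at least $1/2$ for every $w$, then $n\ge c_k(d/\log(Qd))^{k/2}$.*

*(b) For $g\equiv1/2$, large $d$ and small $\varepsilon$, any estimator achieving $\sin\angle(\hat u,w)\le\varepsilon$ with probability $0.9$ for every $w$ needs $cd/\varepsilon^2$ examples.*

Both arguments are standard, and (a) is an instance of the bound of Damian et al. (2024). Appendix D shows that the hard cases occur within our class of FOP models.

## 6 CONCLUSION

Under FOP with a piecewise monotone Lipschitz link, an unknown log-concave feature distribution requires essentially no more data than a known Gaussian one, in the worst case over links.

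The result has two limitations. The constant in the running time is exponential in the problem parameters, so the algorithm is not meant for practical use as stated. Also, the population identity of Teisseyre et al. (2025) allows arbitrary $g$, and elliptical laws such as the multivariate $t$, for which $K$ may grow with $d$ or be infinite. Extending the sharp sample size to such scale mixtures is left open.

# Supplementary Materials

## A Proof of Theorem 3.3

In this appendix, $C$ depends only on $k$ and may change between occurrences.

### A.1 Two elementary bounds

Multiplying (1) by its denominator gives
$$(z\cdot x)^j=\sum_{i=0}^j\binom ji\,\mathbb E[(z\cdot X)^{j-i}]\,\langle H_i(x),z^{\otimes i}\rangle.\tag{4}$$
By induction, $\|(z\cdot X)^j\|_2\le C(K|z|)^j$ for $j\le k$. For $j\ge2$, the term $i=0$ is handled by $|\mathbb E(z\cdot X)^j|\le\|(z\cdot X)^{j-1}\|_2\|z\cdot X\|_2$.

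Let $\operatorname{osc}_\delta h(t)$ be the supremum minus the infimum of $h$ on $(t-\delta,t+\delta)$. If $\tilde h$ is $h$ clipped to an interval of length $\tau$, then
$$\mathbb E\operatorname{osc}_\delta\tilde h(T)\le2kB\delta\tau.\tag{5}$$
Indeed, if a level $v$ lies strictly between the infimum and the supremum, then $T$ is within $\delta$ of a boundary point of $\{h>v\}$. This has probability at most $2kB\delta$, and we integrate over $v$. Taking $\tau=1$ covers $h$ itself.

### A.2 The matrix $\Omega(u)$ detects the error

**Lemma A.1.** *There are $A,b^{-1},\nu^{-1}\in[1,\Lambda^C]$ with the following property. Suppose that $z=w-u$ satisfies $|z|\le1$ and $z^\top\Omega(u)z\le\nu^2$. Let $\psi$ equal $m_I=\mathbb E[S\mid u\cdot X\in I]$ on each $I\in\mathcal I$ of positive probability, and zero elsewhere. Then $\mathbb E|\psi(u\cdot X)-\eta(X)|\le\zeta$.*

*Proof.* The hypothesis gives $|\langle M_{I,s,j},z^{\otimes j}\rangle|\le|M_{I,s,j}^\top z|\le\nu$. The variable $F_I=(S-m_I)\mathbf 1\{u\cdot X\in I\}$ has mean zero. It combines the indicators defining $M_{I,1,j}$ and $M_{I,0,j}$ with coefficients $1-m_I$ and $-m_I$. Hence (4) yields
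$$|\mathbb E[F_I(z\cdot X)^j]|\le CK^k\nu,\qquad0\le j\le k.\tag{6}$$

Let $\xi_1,\dots,\xi_r$, with $r\le k$, be the boundary points across which the indicator of $\{h>m_I\}$ changes. Put
$$q_I(t)=\pm\prod_{i=1}^r\frac{t-\xi_i}{1+|\xi_i|},$$
with the sign chosen so that $(h-m_I)q_I\ge0$ outside a finite set. The absolute values of the coefficients of $q_I$ sum to at most one. If no root is at distance less than $\delta\le1$ from $t$, then
$$|q_I(t)|\ge\big(\delta/(2+|t|)\big)^k,\tag{7}$$
because $1+|\xi_i|\le1+|t|+|t-\xi_i|$.

Let $t_I$ be the midpoint of $I$. The absolute coefficients of $y\mapsto q_I(t_I+y)$ sum to at most $(1+A)^k$. By (6),
$$|\mathbb E[F_Iq_I(t_I+z\cdot X)]|\le CK^k(1+A)^k\nu.$$
When $u\cdot X\in I$, the argument $t_I+z\cdot X$ is within $b$ of $T$. Replacing it by $T$ changes $q_I$ by at most $kb(2+|T|)^k$. Summing over $I$ and using $\mathbb E[S\mid X]=h(T)$, we get
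$$\sum_I\mathbb E\big[\mathbf 1\{u\cdot X\in I\}\,|h(T)-m_I|\,|q_I(T)|\big]\le CK^k\big(b+|\mathcal I|(1+A)^k\nu\big).\tag{8}$$

Set $\tau=\zeta/4$ and $\delta=\tau^2/(2kB)$. By Chebyshev's inequality, choose $A$ so that $\max(|T|,|u\cdot X|)\ge A$ has probability at most $\tau$ for every $|u|\le2$. By (5), the event $\operatorname{osc}_\delta h(T)\ge\tau$ also has probability at most $\tau$.

Suppose that neither event occurs, that $u\cdot X\in I$, and that $|h(T)-m_I|\ge\tau$. Then $h-m_I$ has a constant strict sign on $(T-\delta,T+\delta)$. By (7), the integrand in (8) is at least $\tau(\delta/(2+A))^k$.

Choose $b$, and then $\nu$, so that the right side of (8) is at most $\tau^2(\delta/(2+A))^k$. This third event then has probability at most $\tau$. Outside the three events the error is below $\tau$, so its mean is at most $4\tau$. All choices are polynomial in $\Lambda$. ∎

### A.3 Estimating $\Omega(u)$

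The tensors $H_j$ depend on the unknown distribution. The next lemma replaces them by computable ones.

**Lemma A.2.** *Let $X_0,\dots,X_k$ be independent copies of $X$. For $1\le j\le k$ there is an explicit tensor polynomial $\hat H_j(X_0,\dots,X_k)$, the same for all distributions, such that*
$$\mathbb E[\hat H_j\mid X_0]=H_j(X_0),\qquad\|\langle\hat H_j,\Theta\rangle\|_2\le CK^j|\Theta|.$$

*Proof.* Let $e_r$ be the average of $\prod_{i\in J}(y_i-1)$ over the $r$-element subsets $J$ of $\{1,\dots,k\}$. Put
$$G(y_0,\dots,y_k)=y_0\sum_{r=0}^k(-1)^re_r.$$
Define the symmetric tensor $\hat H_j$ by letting $\langle\hat H_j,\theta^{\otimes j}\rangle/j!$ be the degree-$j$ term of $G(e^{\theta\cdot X_0},\dots,e^{\theta\cdot X_k})$.

The operator $\mathcal E=\sum_{i=0}^ky_i\partial_i$ satisfies $\mathcal Ee_r=r(e_r+e_{r-1})$. The resulting sum telescopes:
$$\mathcal EG=(-1)^k(k+1)\,y_0\prod_{i=1}^k(y_i-1).$$

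Work with power series in $\theta$ modulo terms of degree above $k$. Let $m=\mathbb Ee^{\theta\cdot X}$ and $a_i=e^{\theta\cdot X_i}/m$. Then
$$\frac{d}{ds}G(m^sa_0,\dots,m^sa_k)=(\log m)\,(\mathcal EG)(m^sa_0,\dots,m^sa_k)=0,$$
since the product contains $k+1$ factors with no constant term. We may therefore compute $\hat H_j$ from $G(a_0,\dots,a_k)$.

The polynomial $G$ is affine in each variable, and $\mathbb Ea_i=1$. The conditional mean of $G(a_0,\dots,a_k)$ given $X_0$ is thus $a_0$, which proves the first claim.

Moreover, $\hat H_j$ is the symmetrization of a combination of products $H_{j_0}(X_0)\otimes\dots\otimes H_{j_k}(X_k)$ with $\sum j_i=j$. The absolute coefficients sum to at most $C$. By independence, the second-moment operator of each product is a Kronecker product, of norm at most $K^{2j}$. This proves the second claim. ∎

**Lemma A.3.** *Let $Z$ be a random $d\times d^{j-1}$ matrix, $j\le k$, with mean $M$ and $\|\langle Z,\Theta\rangle\|_2\le\sigma|\Theta|$ for all $\Theta$. From $2n$ copies, where $n\ge D\log d$, one can compute $\hat N$ with*
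$$\mathbb E\|\hat N-MM^\top\|\le C\sigma^2\sqrt{D\log d/n}.$$

*Proof.* First consider an $a\times a'$ matrix $Z$ with the same moment bound, and let $\ell=\log(a+a')$. Its *truncated mean* is the average of $n$ copies of $Z^\circ=Z\mathbf 1\{|Z|\le R\}$, where $R=\sigma(aa')^{1/4}\sqrt{n/\ell}$. Since $\mathbb E|Z|^2\le\sigma^2aa'$,
$$|\mathbb EZ^\circ-\mathbb EZ|\le\sigma P(|Z|>R)^{1/2}\le\sigma(aa')^{1/4}\sqrt{\ell/n}.\tag{9}$$
Also $\|\mathbb EZZ^\top\|\le\sigma^2a'$ and $\|\mathbb EZ^\top Z\|\le\sigma^2a$.

The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) bounds the expected norm of a sum $W$ of independent centered matrices by $\sqrt{2v\ell}+R'\ell/3$. Here $R'$ bounds the norm of each summand, and $v=\max(\|\mathbb EWW^\top\|,\|\mathbb EW^\top W\|)$. Together with (9), it shows that the truncated mean has expected operator-norm error at most
$$4\sigma\sqrt{\max(a,a')\,\ell/n}.\tag{10}$$

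Let $\hat M$ be the truncated mean of the first $n$ copies. Given $\hat M$, the $d\times d$ matrix $Z\hat M^\top$ satisfies the moment bound with $\sigma\|\hat M\|$ in place of $\sigma$. Let $\hat N$ be its truncated mean on the other $n$ copies.

Put $x=D\log d/n\le1$. Applying (10) twice and using $|M|\le\sigma$,
$$\mathbb E\|\hat N-M\hat M^\top\|\le C\sigma^2\Big(1+\sqrt{\max(d,d^{j-1})\log d/n}\Big)\sqrt{d\log d/n}\le C\sigma^2\sqrt x.$$

It remains to bound $M(\hat M-M)^\top$. By (9), its mean has norm at most $C\sigma^2\sqrt x$. If $M_i$ is row $i$ of $M$, each entry in row $i$ of this product has variance at most $\sigma^2|M_i|^2/n$. The total variance is therefore at most $\sigma^4d/n\le C\sigma^4x$. ∎

Apply Lemma A.3 to $Z=\mathbf 1\{u\cdot X_0\in I,S_0=s\}\hat H_j$, sum over $(I,s,j)$ and symmetrize. For each fixed $u$, a batch of $2(k+1)n$ examples gives a symmetric $\hat\Omega(u)$ with
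$$\mathbb E\|\hat\Omega(u)-\Omega(u)\|\le\Lambda^C\sqrt{D\log d/n}.\tag{11}$$

### A.4 The search

Put $\kappa=kK^{2k}$, $r=\lceil8\kappa/\nu^2\rceil$ and $\lambda=\nu/(2\sqrt{r\kappa})$. Build a tree of depth $\lceil\lambda^{-2}\rceil$ with root $u=0$. The children of $u$ are $u\pm\lambda v_i$, where the $v_i$ are the top $\min(r,d)$ orthonormal eigenvectors of $\hat\Omega(u)$. Each level uses one fresh batch, shared by all its nodes.

By (11) and Markov's inequality, batches of size $\Lambda^CD\log d$ ensure that
$$\|\hat\Omega(u)-\Omega(u)\|\le\nu^2/8\tag{12}$$
with probability at least $1-\lambda^2/100$, for any one node selected using only earlier batches and $w$.

Suppose that (12) holds, and that $z=w-u$ has $|z|\le1$ and $z^\top\Omega(u)z>\nu^2$. By (3) and Weyl's inequality, all eigenvalues of $\hat\Omega(u)$ are at most $2\kappa$, and those after the first $r$ are at most $\nu^2/4$. Thus
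$$\tfrac78\nu^2\le z^\top\hat\Omega(u)z\le\tfrac14\nu^2+2\kappa\sum_i(z\cdot v_i)^2.$$
Some $i$ therefore has $|z\cdot v_i|\ge\lambda$, and one child $u'$ satisfies $|w-u'|^2\le|z|^2-\lambda^2$.

Follow such children from the root, where $|z|=1$. Only this one path needs (12). With probability at least $0.98$, it reaches a node satisfying the hypothesis of Lemma A.1.

Finally, consider all predictors $\psi(u\cdot x)$ in which $u$ is a node and $\psi$ is a step function on $\mathcal I$, zero elsewhere, with values in $\zeta\mathbb Z\cap[0,1]$. There are at most $e^{\Lambda^C}$ of them. By Lemma A.1 and rounding, one is within $2\zeta$ of $\eta$ in mean square.

Minimize the empirical squared error against $S$ on $\Lambda^C$ fresh examples. By Hoeffding's inequality, all empirical risks are within $\zeta$ of their means with probability at least $0.99$. The selected predictor is then within $4\zeta$ of $\eta$ in mean square. Replacing $\zeta$ by $\zeta/4$ gives the stated accuracy. The tree has $\Lambda^C$ levels and $e^{\Lambda^C}$ nodes, which gives the sample and time bounds. ∎

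## B Proof of Theorem 3.4

Constants now depend on $(k,K,B,L,\mu)$, but never on $d$ or $\varepsilon$. We fix constants $R$, then $A$ and $\delta$, then $\tau$, then $\sigma$, and finally $\theta\le1$.

**Initialization.** Theorem 3.3 with $\zeta=\mu\theta^2/4$, together with (2), gives a unit vector $u_0$ with $\tan\angle(u_0,w)\le\theta$. The vector returned is nonzero because, by (2), constant predictors have error at least $\mu$.

Replacing $(w,h(t))$ by $(-w,h(-t))$ if necessary, assume $u_0\cdot w>0$. The convex set
$$\mathcal U=\{u:u\cdot u_0=1,\ |u-u_0|\le\theta\}$$
contains $w_*=w/(u_0\cdot w)$. For $u\in\mathcal U$ and $\Delta=|u-w_*|$,
$$\Delta\le2\theta,\qquad|u-w|\le2\theta,\qquad\Delta/2\le\sin\angle(u,w)\le\Delta.\tag{13}$$
For the lower bound on the sine, the parallelogram spanned by $u,w_*$ has area at least $\Delta$, while $|u||w_*|\le2$.

**Slope signs.** Partition $[-A,A)$ into $N$ *cells* of length $\delta\le1$. For $u\in\mathcal U$, the probability that a cell endpoint separates $T$ from $u\cdot X$ is at most
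$$p_\theta=2(N+1)B\sqrt\theta+2K\sqrt\theta.$$
Indeed, either $T$ is within $\sqrt\theta$ of an endpoint, or $|(u-w)\cdot X|>\sqrt\theta$.

For a cell $I$ and an independent copy $\tilde T$ of $T$, let
$$c_I=\mathbb E\big[(h(T)-h(\tilde T))(T-\tilde T)\mathbf 1\{T,\tilde T\in I\}\big].$$
Estimate $c_I$ by a sample mean, with $S$ in place of $h(T)$ and $u_0\cdot X$ in place of $T$. The bias is at most $4K\theta+2p_\theta$. For small $\theta$, a constant number of examples thus estimates every $c_I$ within $\sigma$, with probability at least $0.99$. Condition on this event.

Let $s_I\in\{\pm1\}$ be the sign of the estimate. Let $s(t)$ equal $s_I$ on $I$ and zero outside $[-A,A)$. Call $I$ *correct* if $s_Ih$ is nondecreasing on $I$. On at most $k$ cells, $h$ is not monotone. Call all remaining cells *flat*.

A flat cell has $s_Ic_I\le0$, and hence $|c_I|\le\sigma$. With $v_I=\mathbb E[h(T)\mid T\in I]$, monotonicity and the Lipschitz bound give
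$$L|c_I|\ge2P(T\in I)\,\mathbb E\big[(h(T)-v_I)^2\mathbf 1\{T\in I\}\big].$$
Every flat cell therefore satisfies
$$P(T\in I,\ |h(T)-v_I|>\tau)\le\sqrt{L\sigma}/\tau.\tag{14}$$

**A descent direction.** Fix $u\in\mathcal U$. Partition $\mathbb R$ into *bins* of length $b\le\theta$ that refine the cells. Let $X'$ be a conditionally independent copy of $X$ given the bin of $u\cdot X$. It has the same marginal law as $X$. Write $T'=w\cdot X'$ and
$$W=h(T)-h(T'),\qquad r=b+|(w_*-u)\cdot(X-X')|,\qquad\bar r=b+2K\Delta.$$
Then $|T-T'|\le|w_*\cdot(X-X')|\le r$, $|W|\le Lr$ and $\|r\|_4\le\bar r$. Define
$$\Gamma=\mathbb E[s(u\cdot X)\,W\,(X-X')].$$
Testing against unit vectors shows that $|\Gamma|\le2LK\bar r$.

Let $\mathcal G$ be the event that $u\cdot X$, $T$ and $T'$ lie in the same correct cell. We claim that, for any prescribed $\omega>0$, the constants can be chosen so that
$$\mathbb E[r|W|\mathbf 1_{\mathcal G^c}]\le\omega\bar r^2.\tag{15}$$

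The event $r>R\bar r$ contributes at most $L\bar r^2/R^2$. On $r\le R\bar r$, an event of probability $p$ contributes at most $LR^2\bar r^2p$. We apply this to four events:

- $|T|\ge A$, with probability at most $K^2/A^2$;
- $T$ lies in a cell where $h$ is not monotone, with probability at most $kB\delta$;
- a cell endpoint separates $T$ from $u\cdot X$, or $T'$ from $u\cdot X'$, with probability at most $2p_\theta$;
- the event in (14) occurs for some flat cell, with probability at most $N\sqrt{L\sigma}/\tau$.

On the rest of $\mathcal G^c$, $T$ lies in a flat cell $I$ and $|h(T)-v_I|\le\tau$. For small $\theta$ we have $LR\bar r\le\tau$, so $|h(T')-v_I|\le2\tau$. Hence $|W|\le\operatorname{osc}_{2R\bar r}\tilde h(T)$, where $\tilde h$ is $h$ clipped to $[v_I-2\tau,v_I+2\tau]$. By (5), this part contributes at most $16NkBR^2\tau\bar r^2$. Choosing the constants in the stated order proves (15).

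On $\mathcal G$, we have $s(u\cdot X)W\,w_*\cdot(X-X')\ge W^2/L$. Elsewhere the left side is at least $-r|W|\ge W^2/L-2r|W|$. By (2) and (13),
$$\mathbb EW^2=2\,\mathbb E\operatorname{Var}(\eta(X)\mid\text{bin})\ge\mu\Delta^2/2.$$
Since $|u\cdot(X-X')|\le b$, a sufficiently small $\omega$ gives
$$(w_*-u)\cdot\Gamma\ge\frac{\mu\Delta^2}{2L}-2\omega\bar r^2-L\bar rb\ge\frac{\mu\Delta^2}{4L}-Cb^2.\tag{16}$$

**Estimating $\Gamma$.** Draw $n$ fresh examples. Within each bin in $[-A,A)$, pair them in order of arrival, leaving at most one unused. Set
$$\hat\Gamma=\frac2n\sum_{\text{pairs}}s(u\cdot X)(S-S')(X-X').$$
For a bin $J$, let $p_J$ be its probability, $n_J$ its count, and $\Gamma_J$ the mean of one summand in it. Given the bins of all examples, $\hat\Gamma$ has mean $\sum_J2\lfloor n_J/2\rfloor\Gamma_J/n$. Consequently,
$$\Gamma-\mathbb E\hat\Gamma=\sum_Jp_Jo_J\Gamma_J,\qquad o_J=\frac{P(n_J\text{ is odd})}{np_J}\le\min\Big(1,\frac1{np_J}\Big).$$
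We have $\sum_Jp_Jo_J^2\le2A/(bn)$. Testing against unit vectors and using Hölder's inequality with exponents $2,4,4$,
$$|\Gamma-\mathbb E\hat\Gamma|\le2LK\bar r\sqrt{2A/(bn)}.$$
For $n\ge C/b$ and $a=\mu/(8L)$, (16) now yields
$$(w_*-u)\cdot\mathbb E\hat\Gamma\ge a\Delta^2-Cb^2,\qquad|\mathbb E\hat\Gamma|\le C(\Delta+b).\tag{17}$$

Given the bins, the pairs are independent. As $\mathbb E|X|^2\le K^2d$, the expected conditional variance of $\hat\Gamma$ is at most $8K^2d/n$. Moving one example from bin $J$ to bin $J'$ changes the conditional mean by at most $2(|\Gamma_J|+|\Gamma_{J'}|)/n$, where $\Gamma_J=0$ outside $[-A,A)$. Also $\sum_Jp_J|\Gamma_J|^2\le4K^2d$. The Efron–Stein inequality therefore gives
$$\mathbb E|\hat\Gamma-\mathbb E\hat\Gamma|^2\le Cd/n.\tag{18}$$

**Iteration.** Replace $u$ by the projection of $u+\alpha\hat\Gamma$ onto $\mathcal U$. Projection does not increase the distance to $w_*$. For a small constant $\alpha$, (17) and (18) give
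$$\mathbb E[\Delta_{\rm new}^2\mid u]\le(1-\alpha a)\Delta^2+C(b^2+d/n).$$

Start at $u_0$, where $\Delta\le\theta$, and put $\varepsilon_i=2^{-i}\theta$. In phase $i\ge1$, take $b$ to be a small constant multiple of $\varepsilon_i$, and $n$ a large constant multiple of $d/\varepsilon_i^2$. This also ensures $n\ge C/b$. A constant number of steps then improves $\mathbb E\Delta^2\le4\varepsilon_i^2$ to $\mathbb E\Delta^2\le\varepsilon_i^2$.

Stop once $\varepsilon_i\le\varepsilon/5$. The batch sizes sum to $O(d/\varepsilon^2)$. By Markov's inequality and (13), $\sin\angle(u,w)\le\varepsilon$ except with probability $0.04$. The total failure probability is at most $0.03+0.01+0.04$. ∎

## C Proof of Corollary 5.1

We use the following results. *Isotropic* means centered with identity covariance.

- **(F1)** Every isotropic log-concave $X$ satisfies $\operatorname{Var}\phi(X)\le C_P\,\mathbb E|\nabla\phi(X)|^2$ for locally Lipschitz $\phi$, with an absolute constant $C_P$ (Bizeul et al., 2026; Balasubramanian and Kasiviswanathan, 2026; obtained concurrently by Song and Zhang).
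- **(F2)** From $O(d)$ examples of a log-concave vector, empirical centering and whitening achieve $|\mathbb EX|\le1$ and $I/2\preceq\operatorname{Cov}X\preceq2I$ with probability $0.99$ (Adamczak et al., 2010).
- **(F3)** In dimensions one and two, an isotropic log-concave density is bounded above by an absolute constant. It is bounded below by a positive absolute constant on the ball of radius $1/9$ (Lovász and Vempala, 2007, Theorem 5.14).
- **(F4)** A real log-concave $T$ satisfies $\inf_v\mathbb E|\phi(T)-v|\le C\sqrt{\operatorname{Var}T}\,\mathbb E|\phi'(T)|$ for locally Lipschitz $\phi$ (Bobkov, 1999).
- **(F5)** If independent coordinates have densities bounded by $B_0$, every unit linear combination has density at most $\sqrt2B_0$ (Rudelson and Vershynin, 2015, Theorem 1.2).

**Lemma C.1.** *The tensor bound in Assumption 3.2 holds with $K=k\sqrt{C_P}$ if $X$ satisfies a Poincaré inequality with constant $C_P$. For independent coordinates, it holds with $K$ depending only on $k$ and a bound on their central moments of order $2k$.*

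*Proof.* The first part follows Li and Liu (2022). We may take $\Theta$ symmetric, with slices $\Theta_l$. By (1), $\partial_l\langle H_j,\Theta\rangle=j\langle H_{j-1},\Theta_l\rangle$. Since $\mathbb EH_j=0$, the best constants $\sigma_j$ in the $L^2$ bound satisfy $\sigma_j\le j\sqrt{C_P}\,\sigma_{j-1}$, with $\sigma_0=1$.

For independent coordinates, (1) factorizes. Each entry of $H_j$ is then a product of centered univariate polynomials, one for each distinct index, and has bounded second moment. Entries with different sets of indices are orthogonal, and at most $j^j$ entries share a set. Cauchy–Schwarz within each group proves the claim. ∎

**Lemma C.2.** *Let $X$ be log-concave in $\mathbb R^2$ with $\sigma^2I\preceq\operatorname{Cov}X\preceq\sigma^{-2}I$. If $h$ satisfies Assumption 3.1 and $\operatorname{Var}h(T)\ge V>0$, then (2) holds with $\mu=\mu(k,\sigma,V)>0$.*

*Proof.* Translate so that $\mathbb EX=0$, and clip $\psi$ to $[0,1]$. Let $p$ be the density of $X$. Take $0<\lambda\le1/2$ and $\rho=\lambda\sigma/9$.

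By (F3), $p\ge c_0\sup p$ on the disc of radius $\sigma/9$. Log-concavity then gives $p((1-\lambda)x+\rho v)\ge c_0p(x)$ for $|v|\le1$. Let $X_\lambda=(1-\lambda)X$, and let $U$ be independent and uniform on the unit disc. The density of $X_\lambda+\rho U$ is thus at most $4p/c_0$.

For bounded $\phi$, put $\ell_\phi(x)=\mathbb E[U\phi(x+\rho U)]$. Up to scale, this is the least-squares slope of $\phi$ on a disc. By reflection symmetry, $\ell_\eta(x)$ is parallel to $w$. Likewise, for $\phi(x)=\psi(u\cdot x)$, the vector $\ell_\phi(x)$ is parallel to $u$. Hence
$$\sin\angle(u,w)\;\mathbb E|\ell_\eta(X_\lambda)|\le\mathbb E|\ell_\eta(X_\lambda)-\ell_\phi(X_\lambda)|\le\frac4{c_0}\,\mathbb E|\eta(X)-\phi(X)|.\tag{19}$$

Convolve $\eta$, at scale $\rho$, with the probability kernel $\frac2\pi(1-|v|^2)_+$. The result has the form $h_\rho(w\cdot x)$. Differentiating the kernel gives $|\ell_\eta(x)|=\frac\rho4|h_\rho'(w\cdot x)|$.

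With $T_\lambda=(1-\lambda)T$, (F4) gives
$$\mathbb E|h_\rho'(T_\lambda)|\ge c\sigma\big(V-\mathbb E|h_\rho(T_\lambda)-h(T)|\big).$$
Here we used $\inf_v\mathbb E|h(T)-v|\ge\operatorname{Var}h(T)$, which holds because $0\le h\le1$. For any $A>0$, the last expectation is at most
$$P(|T|\ge A)+\mathbb E\operatorname{osc}_{\lambda A+\rho}h(T).$$
By Chebyshev's inequality, (F3) and (5), this is at most $V/2$ for suitable $A$ and $\lambda$ depending only on $k,\sigma,V$. Substituting in (19) and squaring proves the lemma. ∎

**Case (a).** Whiten by (F2). Then (F1) and Lemma C.1 give Assumption 3.2 up to order $\max(k,2)$. The bound following (4) gives assumption 6, and (F3) bounds the density of $T$.

For any $u$, project $X$ onto a plane containing $u$ and $w$. The projection is log-concave, so Lemma C.2 gives a margin depending only on $k$ and $V$. Apply Theorem 3.4 with accuracy $\varepsilon/2$. In the whitened coordinates, $1-\operatorname{corr}^2\le4\sin^2\angle(\hat u,w)$, and undoing the whitening leaves the correlation unchanged.

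**Case (b).** Center and rescale using $O(d)$ examples. Lemma C.1 and (F5) give all the assumptions except the margin.

The coordinate law is a mixture containing a uniform law on an interval with some weight $p_0>0$. Generate each coordinate from this mixture. Condition on the set $J$ of coordinates drawn from the uniform component, and on the values of the others.

Let $v_i$ be the projection of the $i$-th basis vector onto a plane containing $u$ and $w$. The projection of $X$ is conditionally log-concave. Its covariance is a fixed multiple of $\Sigma_J=\sum_{i\in J}v_iv_i^\top\preceq I_2$. By the Cauchy–Binet formula, $\mathbb E\det\Sigma_J=p_0^2$. Thus $\Sigma_J\succeq(p_0^2/2)I_2$ with probability at least $p_0^2/2$.

The conditional mean of the standardized index exceeds $2/p_0$ in absolute value with probability at most $p_0^2/4$. So, by (F3), with probability at least $p_0^2/4$ its conditional density is bounded below on an interval of fixed length inside a fixed compact set. The link is continuous and constant on no interval. By compactness, its conditional variance is bounded below on this event. Apply Lemma C.2 conditionally and average to obtain (2). Theorem 3.4 now applies. ∎

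## D Proof of Proposition 5.2

**(a)** Let $\chi$ clip its argument to $[-1,1]$, and let $\Phi(y)=\int_0^y\chi$. For standard normal $T$, choose a monic polynomial $q$ of degree $k$ minimizing $\mathbb E\Phi(q(T))$. A minimizer exists by coercivity. By stationarity, $\chi(q(T))$ is orthogonal to all polynomials of degree below $k$.

Put
$$h=\tfrac c2\big(1-(-1)^k\chi\circ q\big).$$
This function is nonconstant and Lipschitz, has $k$ monotone pieces, and vanishes on some half-line $(-\infty,t_0]$. With $c=f(t_0)$ we have $0\le h\le f$, so $g(y)=h(f^{-1}(y))/y$ realizes it under FOP.

Let $P_w$ be the law of $(X,S)$, and let $P_0$ be the product of its marginals, which does not depend on $w$. Put $\ell_w=dP_w/dP_0-1$. The Hermite expansion of $h-\mathbb Eh(T)$ starts at degree at least $k$. Hence
$$|\mathbb E_0\ell_w\ell_{w'}|=\frac{|\operatorname{Cov}(h(w\cdot X),h(w'\cdot X))|}{\operatorname{Var}S}\le|w\cdot w'|^k.$$

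We may assume $1\le n\le d^{k/2}$. Random selection gives $N=\lceil20Qd^{k/2}\rceil$ unit vectors whose pairwise inner products are at most $r=C\sqrt{\log N/d}$ in absolute value. If $r>1/4$ or $n>r^{-k}/4$, the claimed bound holds. Assume neither.

Consider a query $\phi$ with mean $p_0$ under $P_0$ and mean $p$ under $P_w$. If $p_0$ is not a valid answer under $P_w$, then
$$\operatorname{Var}_0\phi\le p_0(1-p_0)\le p(1-p)+|p-p_0|<2n(p-p_0)^2.$$
Suppose this happens for $j\ge1$ of the vectors. Sum their $\ell_w$ with the signs of $p-p_0$, and apply Cauchy–Schwarz against $\phi-p_0$. This gives $j^2/(2n)<j+j^2r^k$, so $j<4n$.

Now fix the algorithm's randomness and answer every query by its mean under $P_0$. These answers are valid for all but $4nQ$ of the vectors. The resulting output is within $30^\circ$ of at most one of the $N$ lines, because $r\le1/4$. The average success probability is therefore at most $(4nQ+1)/N\le1/4$, a contradiction.

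**(b)** The Kullback–Leibler divergence between Bernoulli laws with logits $t$ and $t'$ is at most $(t-t')^2/8$. Hiding each positive label with probability $1/2$ cannot increase it, so $\mathrm{KL}(P_w\|P_{w'})\le|w-w'|^2/8$.

For small $\varepsilon$, a spherical cap of radius $C\varepsilon$ contains $e^{cd}$ unit vectors whose lines are pairwise more than $2\arcsin\varepsilon$ apart. An estimator with the stated accuracy identifies the true one with probability $0.9$. Fano's inequality then gives $n\varepsilon^2\ge c'd$. ∎
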